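# Zeroth-Order Feedback Optimization over Narrow Links: How Many Bits Does a Coupled Constraint Cost?

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much agents with zeroth-order feedback must communicate to satisfy $m$ coupled constraints. We show that the answer depends on the sensitivities of the constraints rather than on their number. If $\kappa_j$ is the sensitivity of constraint $j$ in units of the target accuracy $\epsilon$, then $O(\sum_j\min\{\kappa_j,\kappa_j^2\})$ words of logarithmic length per link suffice for the constraints, and every protocol sends $\Omega(\sum_j\min\{1,\kappa_j^2\})$ bits across every cut. For a fixed aggregate Lipschitz constant, the upper bound is $O(\min\{\sqrt m/\epsilon,1/\epsilon^2\})$, which stays bounded as $m\to\infty$. In the worst case over $m$, the optimal load per link is $\widetilde\Theta(1/(\lambda\epsilon^2))$ on every fixed graph of edge connectivity $\lambda$. Deterministic protocols need $\Omega(m)$ bits even at constant accuracy. Our algorithm keeps the multiplier in additive shares and evaluates only a few of its coordinates.

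## 1 Introduction

Agents that share resources are usually coordinated through prices. Each coupled constraint receives a Lagrange multiplier, and the agents repeatedly exchange their estimates of the multiplier vector [1, 2]. When constraints are indexed by locations, time slots or scenarios, this vector can be much longer than the joint action.

Much is known about the number of such exchanges. Optimal decentralized methods are available for affine constraints [3]. For smooth nonlinear constraints, the sliding method of [4] uses $O(\epsilon^{-1/2})$ gradients and $O(\epsilon^{-1})$ multiplier updates. Run over a spanning tree, it sends $O(m/\epsilon)$ numbers per link for the multipliers. Cutting planes in the dual [5] improve the dependence on $\epsilon$ when $m$ is small. Quantized and compressed exchanges are studied in [6, 7, 8], without bounds sublinear in $m$. Even the fully informed coordinator of [9] broadcasts all $m$ prices. In distributed linear programming [10, 11], each constraint belongs to one party, which can check it alone. A coupled constraint cannot be checked by any single agent.

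In centralized optimization, sampling rows gives sublinear algorithms [12], and dual coordinate and variance-reduced methods give a square-root dependence on the number of rows [13, 14, 15]. Communication arguments give lower bounds quadratic in the Frobenius norm for sampling problems in linear algebra [16]. Minimum cuts and tree packings were used for bandwidth-limited unconstrained optimization in [17].

Our starting point is the work of Duan and Tang [19], who added coupled constraints to the feedback model of [18]. For a fixed graph they obtain $O(d/\epsilon^2)$ rounds, where $d$ is the total dimension. The number $m$ does not occur in their bound, since the constraints enter only through root-sum-of-squares constants. It does occur in each of their messages, which contains a whole multiplier vector. This suggests a question: *does the independence of $m$ survive when bits are counted instead of rounds?*

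### 1.1 Our Contributions

The answer is yes for randomized protocols and no for deterministic ones.

We give an algorithm that sends $O(1)$ short words per link per round. On a graph of diameter $\Delta$ it finishes in
$$
O\big(d\epsilon^{-1/2}+\Delta\epsilon^{-1}+\min\{\sqrt m\,\epsilon^{-1},\epsilon^{-2}\}\big)
$$
rounds. The first two terms are what [4], combined with finite differences, would give on links of unlimited capacity, and we claim no novelty for them. The new part is the cost of the constraints. To our knowledge, it is the first bit bound for this problem that is sublinear in $m$, and the first that is uniform in $m$.

We also prove a lower bound for arbitrary protocols, every graph and every profile of sensitivities. It matches the upper bound up to one logarithm in the worst case over $m$, and for profiles that realize every exponent of $1/\epsilon$ between 1 and 2. A gap remains when constraints with $\kappa_j\gg1$ dominate.

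## 2 Problem Formulation

There are $n\ge2$ agents on a known connected undirected graph $\mathcal G$ with diameter $\Delta$ and edge connectivity $\lambda$. Agent $i$ controls $x^i$ and knows a nonempty compact convex set $\mathcal X_i\subset\mathbb R^{d_i}$, where $d_i\ge1$. Put $\mathcal X=\prod_i\mathcal X_i$ and $d=\sum_id_i$, and let $R>0$ bound the diameter of $\mathcal X$. As in [19], the problem is
$$
\min_{x\in\mathcal X}\ f_0(x)=\frac1n\sum_{i=1}^nf_i(x)\qquad\text{subject to}\qquad g(x)=\sum_{i=1}^ng_i(x^i)\le0, \tag{1}
$$
where $g_i=(g_{i1},\dots,g_{im})$. Its Lagrangian is $\mathcal L(x,y)=f_0(x)+\langle y,g(x)\rangle$.

In a *round*, every agent plays an action in $\mathbb R^{d_i}$, observes the exact values $f_i(x)$ and $g_i(x^i)$, and sends bits to its neighbors. Message lengths may depend on the graph and on the problem constants, but not on observations or coins. Thus silence reveals nothing about the functions. At the end, agent $i$ outputs $\hat x^i\in\mathcal X_i$.

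**Assumption 1.** The functions $f_0$ and $g_{ij}$ are convex, and $\|g_i\|\le Z$ on $\mathcal X_i$. The Lagrangian has a saddle point $(x^*,y^*)$ on $\mathcal X\times\mathbb R^m_+$ with $\|y^*\|\le C/2$, where $C>0$.

**Assumption 2.** Each $f_i$ is $L_0$-smooth on $\mathbb R^d$, and each $g_{ij}$ is $L_{ij}$-smooth on $\mathbb R^{d_i}$. We write $L_g=(\sum_{i,j}L_{ij}^2)^{1/2}$ and $L=L_0+CL_g$.

**Assumption 3.** We have $\|\nabla f_i\|\le M_0$ on $\mathcal X$ and $\|\nabla g_{ij}\|\le M_{ij}$ on $\mathcal X_i$. The *sensitivity* of constraint $j$ is $\sigma_j=(\sum_iM_{ij}^2)^{1/2}$, and $M_g=(\sum_j\sigma_j^2)^{1/2}$.

These are the assumptions of [19], with Lipschitz continuity written as a gradient bound. A constraint with $\sigma_j=0$ holds on all of $\mathcal X$, so we take every $\sigma_j>0$. We call $\hat x$ an *$\epsilon$-solution* if
$$
\mathbb E[f_0(\hat x)]-f_0(x^*)\le\epsilon,\qquad \mathbb E\|[g(\hat x)]_+\|\le2\epsilon/C .
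$$
For $C\ge2$ this implies the criterion of [19].

**Remark 1.** The constants $d_i,R,C,Z,L_0,L_g,M_0,M_g,\epsilon$ are public, and agent $i$ knows its own $M_{ij}$. We first assume that the $\sigma_j$ are also public and that the agents share random coins. Theorem 2 removes these two requirements.

## 3 Algorithm Design

Define the normalized sensitivities and the number of stages by
$$
\kappa_j=\frac{C\sigma_jR}{\epsilon},\qquad \kappa=\frac{CM_gR}{\epsilon},\qquad K=\max\{1,\lceil4R\sqrt{L/\epsilon}\,\rceil\}.
$$
Let $N\ge1$ be the smallest power of two with $N\ge6\kappa$. Let $r_j$ be the largest power of two not exceeding $\max\{1,\kappa_j\}$. Then $r_j$ divides $N$.

Cut $[0,1]$ at all multiples of $1/N$ and at all points $k^2/K^2$. The pieces are the *steps* $t=1,\dots,T$. There are $T\le N+K$ of them, and their lengths $\gamma_t\le1/N$ sum to one. We group the steps in two ways.

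- *Stage* $k$ consists of the steps in $[(k-1)^2/K^2,k^2/K^2]$. Its length is $\omega_k=(2k-1)/K^2$.
- *Epoch* $e$ of constraint $j$ consists of the steps in $[(e-1)/r_j,e/r_j]$.

When $t$ and $k$ appear together, $k$ is the stage containing $t$. The other parameters are
$$
\eta=\frac{4R^2}\epsilon,\quad \mu=\frac{4C^2}\epsilon,\quad \beta=\frac{4L}{K^2},\quad Y=3\mu(Z+2M_gR),
$$
$$
\delta=\frac{\epsilon}{24nM_gR},\quad \Lambda=\Big\lceil \frac{Y^2}{\delta^2}\Big\rceil,\quad \delta_0=\frac{\epsilon}{16R\sqrt d},
$$
and any $u>0$ with $u\,(L_0+(C+nY)L_g)\le\delta_0$.

All communication consists of *aggregations*, in which each agent supplies an integer and all agents learn the sum. The algorithm has three ingredients.

**1. Private linear models.** Following the sliding idea of [20, 4], the agents probe the system once per stage. Start from $\bar x_0=v_0=x_0\in\mathcal X$, and put $\alpha_k=(2k-1)/k^2$. At the start of stage $k$ let
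$$
z_k=(1-\alpha_k)\bar x_{k-1}+\alpha_kv_{k-1}.
$$
The agents play $z_k$ and the points $z_k+ue_l$, where $e_1,\dots,e_d$ are the coordinate vectors. Each agent rounds the forward difference quotients of its cost to the nearest multiple of $\delta_0$. Then $d$ aggregations give their average $G_k\in\mathbb R^d$.

Agent $i$ also projects its forward difference gradient of $g_{ij}$ onto the ball of radius $M_{ij}$. These vectors form the rows of a matrix $A_k^i$, which is never transmitted. The $j$th row $a_{k,j}$ of $A_k=[A_k^1\ \cdots\ A_k^n]$ has norm at most $\sigma_j$. Put
$$
\ell_k^i(x^i)=g_i(z_k^i)+A_k^i(x^i-z_k^i),\qquad \hat c_t^i=\ell_k^i(x^i_{t-1}),\qquad c_t^i=\ell_k^i(x_t^i).
$$

**2. A multiplier held in shares.** Projecting a multiplier onto $\mathbb R_+^m$ at every step requires knowing all its coordinates. We postpone the projection, as in dual averaging [21], so that the recursion is linear and each agent can run its own share.

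Agent $i$ starts from $q_0^i=0$. Its *anchor* $\bar w^i_{t,j}$ is zero during the first epoch of constraint $j$. During a later epoch it equals $r_j\sum_s\gamma_sw^i_{s,j}$, where $s$ ranges over the preceding epoch. The updates are
$$
w^i_{t,j}=\frac{q^i_{t-1,j}+\gamma_tr_j\bar w^i_{t,j}+\mu\gamma_t\hat c^i_{t,j}}{1+\gamma_tr_j}, \tag{2}
$$
$$
q_t^i=w_t^i+\mu\gamma_t(c_t^i-\hat c_t^i). \tag{3}
$$
The use of the prediction $\hat c^i_t$ is an optimistic update [22], and it plays the role of constraint extrapolation [23]. The pull toward an anchor comes from variance reduction [14, 15]. Here its strength and its refresh rate are set separately for each constraint.

The multiplier and its anchor are
$$
y_t=\Big[\sum_iw_t^i\Big]_+,\qquad \bar y_t=\Big[\sum_i\bar w_t^i\Big]_+ .
$$
No agent needs to compute the whole vector $y_t$.

**3. Price lookups.** Let $\delta_j=\delta\sigma_j/M_g$. Define $Q_j(a)$ as the multiple of $\delta_j$ nearest to $a$ if $|a|\le\Lambda\delta_j$, and as zero otherwise. One aggregation reveals either of the numbers
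$$
p_{t,j}=\Big[\sum_iQ_j(w^i_{t,j})\Big]_+,\qquad \bar p_{t,j}=\Big[\sum_iQ_j(\bar w^i_{t,j})\Big]_+ .
$$
The number $\bar p_{t,j}$ is aggregated only when constraint $j$ begins an epoch other than its first. For $\kappa_j<2$ this never happens.

Put $S=\sum_j\kappa_j^2/r_j$, $\pi_j=\kappa_j^2/(r_jS)$ and $s_t=\lceil32S\gamma_t\rceil$. At step $t$ the agents draw fresh independent indices $J_1,\dots,J_{s_t}$ from $\pi$, look up the prices $p_{t,J_l}$, and set
$$
V_t=G_k+A_k^\top\bar p_t+\frac1{s_t}\sum_{l=1}^{s_t}\frac{p_{t,J_l}-\bar p_{t,J_l}}{\pi_{J_l}}\,a_{k,J_l}, \tag{4}
$$
$$
x_t=\arg\min_{x\in\mathcal X}\Big\{\gamma_t\langle V_t,x\rangle+\frac{\|x-x_{t-1}\|^2}{2\eta}+\frac{\beta\gamma_t}{2\omega_k}\|x-v_{k-1}\|^2\Big\}. \tag{5}
$$
Each agent computes only its own block of (4) and (5).

> **Algorithm 1** (Feedback optimization with price lookups)
>
> For $k=1,\dots,K$:
> 1. Probe at $z_k$, form $A_k^i$, and aggregate $G_k$.
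> 2. For each step $t$ of stage $k$:
>    - compute $w_t^i$ by (2);
>    - aggregate the refreshed anchors and the $s_t$ sampled prices;
>    - compute $x_t^i$ by (4) and (5), and then $q_t^i$ by (3).
> 3. Set $v_k=\omega_k^{-1}\sum_{t\in\text{stage }k}\gamma_tx_t$ and $\bar x_k=(1-\alpha_k)\bar x_{k-1}+\alpha_kv_k$.
>
> Return $\hat x=\bar x_K$.

**Remark 2.** The grid $\delta_j$ becomes finer as $m$ grows, so covering the full range of a share would take a number of bits that grows with $m$. The rule $Q_j$ avoids this by discarding shares that are too large for their constraint. Lemma 6 shows that the discarded shares have little effect.

## 4 Convergence and Communication Analysis

This section states the results, and Section 7 contains the proofs. Define
$$
\Psi=\sum_{j=1}^m\min\{\kappa_j,\kappa_j^2\},\qquad \Psi_0=\sum_{j=1}^m\min\{1,\kappa_j^2\}.
$$
Since $\sum_j\kappa_j^2=\kappa^2$, we have $\Psi_0\le\Psi\le\min\{\sqrt m\,\kappa,\kappa^2\}$. A *word* has $O(B)$ bits, where
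$$
B=\log_2\Big(nd\Big(2+\kappa+\frac{M_0R+CZ}{\epsilon}\Big)\Big)
$$
does not involve $m$. The pair $(\tau,h)$ denotes either $(1,\Delta)$ or $(\lambda,n)$, according to whether we route along one spanning tree or along $\lambda$ of them.

**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 satisfies*
$$
\mathbb E\big[f_0(\hat x)-f_0(x^*)+C\|[g(\hat x)]_+\|\big]\le\epsilon, \tag{6}
$$
*and $\hat x$ is an $\epsilon$-solution. For either choice of $(\tau,h)$, the algorithm can be run with $O(1)$ words per link per round, using*
$$
O\Big(dK+h\kappa+\frac\Psi\tau\Big)\ \text{rounds}\qquad\text{and}\qquad O\Big(\frac{dK+\Psi}\tau\Big)\ \text{words per link in total}. \tag{7}
$$
*If each $f_i$ is known to depend only on $x^i$, then $O(K+\Psi/\tau)$ words per link suffice. All hidden constants are absolute.*

The last case is classical constraint-coupled resource allocation.

**Theorem 2.** *Suppose that the agents have only private coins and do not know the $\sigma_j$. Then (6) and (7) can still be achieved, with $\Psi$ replaced by $\min\{\sqrt m\,\kappa,\kappa^2\}$ and with words of $O(B+\log m)$ bits.*

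**Theorem 3.** *There are absolute constants $c,c_0>0$ with the following property. Fix $\mathcal G$, the dimensions $d_i$, the smoothness constants, and positive $R,C,\epsilon,\sigma_1,\dots,\sigma_m$. Let $M_{1j}=\sigma_j$, $M_{ij}=0$ for $i\ne1$, $Z\ge M_gR$ and $M_0\ge12n\epsilon/R$. Consider any protocol, with shared coins allowed, that returns an $\epsilon$-solution on all instances with these constants.*

1. *If $\Psi_0\ge c_0$, it sends at least $c\Psi_0$ bits across every cut of $\mathcal G$.*
2. *If it is deterministic, the $\sigma_j$ are equal, $\kappa\ge68$ and $m\ge c_0$, it sends at least $cm$ bits across every cut.*

*Both statements hold already for affine instances in which each $f_i$ depends only on $x^i$.*

**Corollary 1.** *Fix $\mathcal G$, the $d_i$, and $R,C,Z,L_0,L_g$ and $M_0>0$. Consider either of the following families, with $Z\ge M_gR$.*

- *(a) All $m$ and all profiles with a fixed value of $M_g$. Put $H=\kappa^2$.*
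- *(b) The profile $\sigma_j=\sigma_1j^{-a}$, with $\sigma_1$ and $a\in(1/2,1)$ fixed, and $m\ge\kappa_1^{1/a}$. Put $H=\kappa_1^{1/a}$.*

*For all sufficiently small $\epsilon$, the optimal worst-case number of bits on the busiest link lies between $\Omega(H/\lambda)$ and $O(BH/\lambda)$. With $O(1)$ words per link per round, the optimal number of rounds lies between $\Omega(H/(B\lambda))$ and $O(H/\lambda)$. Here $B=O(\log(1/\epsilon))$, and the constants in (b) depend on $a$.*

For a smooth noiseless problem, the rate $\epsilon^{-2}$ of [19] looks improvable, and with unlimited messages it is. Corollary 1(a) shows that on narrow links, $\epsilon^{-2}$ is the best rate that holds uniformly in $m$, up to a logarithm. The graph enters the leading term only through its edge connectivity.

**Remark 3.** The sums $\Psi$ and $\Psi_0$ agree term by term when $\kappa_j\le1$. For $\kappa_j\gg1$ their terms are $\kappa_j$ and $1$, and we do not claim that either is sharp.

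## 5 Illustrative Examples

We report no simulations, and illustrate the bounds analytically.

Take $m$ constraints of sensitivity $\sigma$ and divide each by $\sqrt m$. Then $M_g=\sigma$, and $\|[g]_+\|$ is the root-mean-square violation of the original constraints. With the graph and the other constants fixed, the loads on the busiest link have the following orders.

| Method | Load |
|---|---|
| Multiplier consensus [19] | $(n+m)\,d\,\epsilon^{-2}$ real numbers |
| Sliding [4], run over a tree | $d\epsilon^{-1/2}+m\epsilon^{-1}$ real numbers |
| Algorithm 1 | $d\epsilon^{-1/2}+\min\{\sqrt m\,\epsilon^{-1},\epsilon^{-2}\}$ words |
| Any protocol | at least $\min\{m,\epsilon^{-2}\}$ bits |
| Any deterministic protocol | at least $m$ bits |

When $m\gg\kappa^2+K$, Algorithm 1 controls the root-mean-square violation although most constraints are never mentioned in any message.

The normalization matters. If each constraint must individually be met to a small fraction of its range, then all $\kappa_j\ge1$ and $\Psi_0=m$. In that case Theorem 3 rules out sublinear communication.

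## 6 Conclusion

Agents can satisfy coupled constraints without agreeing on the multiplier vector. A constraint of normalized sensitivity $\kappa_j$ costs $O(\min\{\kappa_j,\kappa_j^2\})$ words. For $\kappa_j=O(1)$ this is optimal in aggregate, up to the word length. The exact cost of highly sensitive constraints remains open, as do the cases of noisy feedback and time-varying graphs.

## 7 Supplementary Materials

Throughout, $w_t,q_t,\bar w_t,c_t,\hat c_t$ denote the sums over $i$ of the corresponding local vectors. The model Lagrangian of stage $k$ is
$$
\mathcal L_k(x,y)=f_0(z_k)+\langle G_k,x-z_k\rangle+\langle y,\,g(z_k)+A_k(x-z_k)\rangle .
$$
All the points $x_t,v_k,z_k,\bar x_k$ lie in $\mathcal X$.

### 7.1 Auxiliary Lemmas

**Lemma 1.** *For all $i$ and $t$, $\|w_t^i\|\le Y$ and $\|\bar w_t^i\|\le Y$. In particular, $\|y_t\|\le nY$.*

*Proof.* Put $\zeta_{ij}=|g_{ij}(x_0^i)|+2M_{ij}R$. Then $|c^i_{t,j}|$ and $|\hat c^i_{t,j}|$ are at most $\zeta_{ij}$. By (2) and (3),
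$$
|w^i_{t,j}|\le\max\{|q^i_{t-1,j}|,|\bar w^i_{t,j}|\}+\mu\gamma_t\zeta_{ij},\qquad |q^i_{t,j}|\le|w^i_{t,j}|+2\mu\gamma_t\zeta_{ij}.
$$
An anchor is either zero or a convex combination of earlier values $w^i_{s,j}$. By induction, $|w^i_{t,j}|$, $|q^i_{t,j}|$ and $|\bar w^i_{t,j}|$ are all at most $3\mu\zeta_{ij}\sum_{s\le t}\gamma_s\le3\mu\zeta_{ij}$. Finally, $(\sum_j\zeta_{ij}^2)^{1/2}\le Z+2M_gR$. ∎

**Lemma 2.** *For $x\in\mathcal X$ and $\|y\|\le C+nY$,*
$$
\big|\mathcal L_k(x,y)-\mathcal L(z_k,y)-\langle\nabla_x\mathcal L(z_k,y),x-z_k\rangle\big|\le\epsilon/16 .
$$

*Proof.* A forward difference quotient of an $L'$-smooth function has error at most $uL'/2$. Projection onto a ball that contains the true gradient does not increase the error. Hence
$$
\|G_k-\nabla f_0(z_k)\|\le\tfrac12\sqrt d\,(uL_0+\delta_0),\qquad \|A_k-\nabla g(z_k)\|_F\le\tfrac12\sqrt d\,uL_g .
$$
The expression in the lemma is therefore at most $\frac12R\sqrt d\,\big(u(L_0+\|y\|L_g)+\delta_0\big)\le R\sqrt d\,\delta_0=\epsilon/16$. ∎

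### 7.2 The Key Lemma on the Shared Multiplier

Define
$$
P_t=\sum_jr_j(y_{t,j}-\bar y_{t,j})^2 .
$$
The next bound contains a negative multiple of $P_t$, which will cancel the sampling variance.

**Lemma 3.** *On every sample path and for every $y\ge0$,*
$$
\sum_t\gamma_t\langle c_t,y-y_t\rangle\le\frac{\|y\|^2}\mu+\frac{\mu M_g^2}{2N^2}\sum_t\|x_t-x_{t-1}\|^2-\frac1{2\mu}\sum_t\gamma_tP_t .
$$

*Proof.* Fix a coordinate $j$ and omit it from the notation. Summing (2) and (3) over the agents gives
$$
\mu\gamma_tc_t=(q_t-w_t)+(w_t-q_{t-1})+\gamma_tr\,(w_t-\bar w_t). \tag{8}
$$
Let $D(w)=\frac12[w]_+^2-yw+\frac12y^2$. Since $y\ge0$, this function is nonnegative. It is convex and 1-smooth, with $D(0)=y^2/2$, $D'(w_t)=y_t-y$ and $D'(\bar w_t)=\bar y_t-y$. Every convex 1-smooth function satisfies
$$
\tfrac12\big(D'(b)-D'(a)\big)^2\le D(b)-D(a)-D'(a)(b-a)\le\tfrac12(b-a)^2 .
$$
Taking $a=w_t$, we obtain
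$$
\begin{aligned}
D'(w_t)(w_t-q_t)&\le D(w_t)-D(q_t)+\tfrac12(q_t-w_t)^2,\\
D'(w_t)(q_{t-1}-w_t)&\le D(q_{t-1})-D(w_t),\\
D'(w_t)(\bar w_t-w_t)&\le D(\bar w_t)-D(w_t)-\tfrac12(y_t-\bar y_t)^2 .
\end{aligned}
$$
Multiplying (8) by $y-y_t=-D'(w_t)$ and using (3) now gives
$$
\begin{aligned}
\mu\gamma_tc_t(y-y_t)\le{}&D(q_{t-1})-D(q_t)+\gamma_tr\big(D(\bar w_t)-D(w_t)\big)\\
&+\tfrac12\mu^2\gamma_t^2(c_t-\hat c_t)^2-\tfrac12\gamma_tr\,(y_t-\bar y_t)^2 .
\end{aligned}
$$

Sum over $t$. The first difference telescopes to at most $D(0)$.

For the second difference, let $\bar w^{(e)}$ be the anchor of epoch $e$, and define $\bar w^{(r+1)}$ by the same averaging rule. The weights $\gamma_tr$ sum to one within an epoch. By Jensen's inequality, epoch $e$ contributes at most $D(\bar w^{(e)})-D(\bar w^{(e+1)})$. These contributions also telescope to at most $D(0)$.

It remains to sum over $j$, divide by $\mu$, and use $\gamma_t\le1/N$ together with $\|c_t-\hat c_t\|=\|A_k(x_t-x_{t-1})\|\le M_g\|x_t-x_{t-1}\|$. ∎

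### 7.3 Building Blocks for the Optimality Gap

**Lemma 4.** *On every sample path,*
$$
\sum_t\gamma_t\langle V_t,x_t-x^*\rangle\le\frac{R^2}{2\eta}+\frac{\beta R^2}2-\frac1{2\eta}\sum_t\|x_t-x_{t-1}\|^2-\frac\beta2\sum_k\|v_k-v_{k-1}\|^2 .
$$

*Proof.* The optimality condition of (5) yields
$$
\begin{aligned}
\gamma_t\langle V_t,x_t-x^*\rangle\le{}&\frac1{2\eta}\big(\|x^*-x_{t-1}\|^2-\|x^*-x_t\|^2-\|x_t-x_{t-1}\|^2\big)\\
&+\frac{\beta\gamma_t}{2\omega_k}\big(\|x^*-v_{k-1}\|^2-\|x^*-x_t\|^2-\|x_t-v_{k-1}\|^2\big).
\end{aligned}
$$
By Jensen's inequality, the sum of the second line over stage $k$ is at most
$$
\tfrac\beta2\big(\|x^*-v_{k-1}\|^2-\|x^*-v_k\|^2-\|v_k-v_{k-1}\|^2\big).
$$
Summing over all steps and stages and telescoping proves the claim. ∎

**Lemma 5.** *On every sample path and for every $y\ge0$ with $\|y\|\le C$,*
$$
\begin{aligned}
\mathcal L(\hat x,y)-f_0(x^*)\le{}&\frac\epsilon8+\frac\beta2\sum_k\|v_k-v_{k-1}\|^2+\sum_t\gamma_t\langle c_t,y-y_t\rangle\\
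&+\sum_t\gamma_t\langle G_k+A_k^\top y_t,x_t-x^*\rangle .
\end{aligned}
$$

*Proof.* The function $\phi=\mathcal L(\cdot,y)$ is convex. It is $L$-smooth, because $\langle y,g\rangle$ is separable and its $i$th block has smoothness constant $\sum_jy_jL_{ij}\le CL_g$. Let $\phi_k\le\phi$ be its linearization at $z_k$. Since $\bar x_k-z_k=\alpha_k(v_k-v_{k-1})$,
$$
\phi(\bar x_k)\le(1-\alpha_k)\phi(\bar x_{k-1})+\alpha_k\phi_k(v_k)+\frac{L\alpha_k^2}2\|v_k-v_{k-1}\|^2 .
$$
Multiply by $k^2/K^2$ and sum over $k$. We have $k^2(1-\alpha_k)=(k-1)^2$, $k^2\alpha_k/K^2=\omega_k$ and $k\alpha_k\le2$. As $\phi_k$ is affine, Lemma 2 gives
$$
\mathcal L(\hat x,y)\le\sum_t\gamma_t\mathcal L_k(x_t,y)+\frac\epsilon{16}+\frac\beta2\sum_k\|v_k-v_{k-1}\|^2 .
$$
Next,
$$
\mathcal L_k(x_t,y)=\mathcal L_k(x^*,y_t)+\langle c_t,y-y_t\rangle+\langle G_k+A_k^\top y_t,x_t-x^*\rangle .
$$
By Lemmas 1 and 2, convexity of $\mathcal L(\cdot,y_t)$, and feasibility of $x^*$,
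$$
\mathcal L_k(x^*,y_t)\le\mathcal L(x^*,y_t)+\epsilon/16\le f_0(x^*)+\epsilon/16 .
$$
Combining the last three displays proves the lemma. ∎

### 7.4 Bounds for Sampling, Rounding and Routing

Let $\mathbb E_t$ denote expectation conditioned on the indices used before step $t$. Those indices determine $x_{t-1}$, $G_k$, $A_k$, and all $w_t^i$ and $\bar w_t^i$.

**Lemma 6.** *We have $V_t=G_k+A_k^\top y_t+\nu_t+\xi_t$, where*
$$
\mathbb E_t\nu_t=0,\qquad \eta\gamma_t^2\,\mathbb E_t\|\nu_t\|^2\le\frac{\gamma_tP_t}{2\mu},\qquad \mathbb E_t\|\xi_t\|\le\frac\epsilon{4R}.
$$

*Proof.* Define
$$
\nu_t=\frac1{s_t}\sum_l\frac{y_{t,J_l}-\bar y_{t,J_l}}{\pi_{J_l}}\,a_{k,J_l}-A_k^\top(y_t-\bar y_t).
$$
Conditionally, this is an average of independent centered vectors. Since $s_t\pi_j\ge32\gamma_t\kappa_j^2/r_j$ and $\eta\mu\sigma_j^2=16\kappa_j^2$,
$$
\mathbb E_t\|\nu_t\|^2\le\sum_j\frac{\sigma_j^2(y_{t,j}-\bar y_{t,j})^2}{s_t\pi_j}\le\frac{P_t}{2\eta\mu\gamma_t}.
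$$

The remainder $\xi_t$ comes from using $p_t,\bar p_t$ instead of $y_t,\bar y_t$ in (4). By the triangle inequality,
$$
\mathbb E_t\|\xi_t\|\le\sum_j\sigma_j|p_{t,j}-y_{t,j}|+2\sum_j\sigma_j|\bar p_{t,j}-\bar y_{t,j}| . \tag{9}
$$
In both cases of the definition of $Q_j$ we have $|Q_j(a)-a|\le\delta_j+a^2/(\Lambda\delta_j)$. So every vector $w$ with $\|w\|\le Y$ satisfies
$$
\sum_j\sigma_j|Q_j(w_j)-w_j|\le M_g\delta+\frac{M_gY^2}{\Lambda\delta}\le2M_g\delta .
$$
By Lemma 1 this applies to every $w_t^i$ and $\bar w_t^i$. The positive part is 1-Lipschitz, so the right side of (9) is at most $6nM_g\delta=\epsilon/(4R)$. ∎

**Lemma 7.** *Consider $s$ aggregations of words, arranged in $b$ batches, where the inputs of a batch depend only on the results of earlier batches. They can be performed in $O(bh+s/\tau)$ rounds, with $O(1)$ words per link per round and $O(\lceil s/\tau\rceil)$ words per link in total.*

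*Proof.* We use $\tau$ spanning trees of depth at most $h$, with each link in at most two of them. For $(\tau,h)=(1,\Delta)$, take a breadth-first tree. For $(\tau,h)=(\lambda,n)$, double every edge and apply the Nash-Williams–Tutte theorem: a $2\lambda$-edge-connected multigraph has $\lambda$ edge-disjoint spanning trees [24]. Tree packings are used for the same purpose in [17].

Assign the aggregations to the trees cyclically. On a given tree, a node at depth $l$ forwards its partial sum for the $a$th aggregation of the batch in round $h-l+a$. The totals are then pipelined back down. A partial sum has only $O(\log n)$ more bits than an input, so each tree edge carries two words per aggregation. ∎

### 7.5 Proofs of the Upper Bounds

*Proof of Theorem 1.* By Lemma 6 and Young's inequality,
$$
\begin{aligned}
\gamma_t\langle G_k+A_k^\top y_t,x_t-x^*\rangle\le{}&\gamma_t\langle V_t,x_t-x^*\rangle-\gamma_t\langle\nu_t,x_{t-1}-x^*\rangle\\
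&+\eta\gamma_t^2\|\nu_t\|^2+\frac{\|x_t-x_{t-1}\|^2}{4\eta}+\gamma_tR\|\xi_t\| .
\end{aligned}
$$
Insert this bound and Lemmas 3 and 4 into Lemma 5. The terms in $\|v_k-v_{k-1}\|^2$ cancel. The coefficient of $\|x_t-x_{t-1}\|^2$ is $\mu M_g^2/(2N^2)-1/(4\eta)$, which is nonpositive because $2\eta\mu M_g^2=32\kappa^2\le N^2$. Maximizing over $y\ge0$ with $\|y\|\le C$, we get on every sample path
$$
\begin{aligned}
&f_0(\hat x)-f_0(x^*)+C\|[g(\hat x)]_+\|\le\frac\epsilon8+\frac{C^2}\mu+\frac{R^2}{2\eta}+\frac{\beta R^2}2\\
&\qquad+\sum_t\Big(\eta\gamma_t^2\|\nu_t\|^2-\frac{\gamma_tP_t}{2\mu}-\gamma_t\langle\nu_t,x_{t-1}-x^*\rangle+\gamma_tR\|\xi_t\|\Big).
\end{aligned}
$$
The first four terms total at most $5\epsilon/8$. By Lemma 6, the sum has expectation at most $\epsilon/4$. This proves (6), and with it the bound on the objective. The saddle point property gives $f_0(\hat x)-f_0(x^*)\ge-\frac C2\|[g(\hat x)]_+\|$, so (6) also gives the bound on the violation.

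We now count communication. Every integer supplied to an aggregation has absolute value at most $\Lambda$ or $M_0/\delta_0+1$. Since $Y/\delta=288n\kappa(CZ/\epsilon+2\kappa)$, it fits in a word. The numbers of aggregations are:

- $dK$ for the gradients;
- $\sum_j(r_j-1)\le\Psi$ for the anchors;
- $\sum_ts_t\le32S+T\le64\Psi+N+K$ for the sampled prices.

Moreover $N\le1+12\kappa$, and
$$
\kappa\le\sum_{\kappa_j\ge1}\kappa_j+\Big(\sum_{\kappa_j<1}\kappa_j^2\Big)^{1/2}\le\Psi+1 .
$$
Thus there are $O(dK+\Psi)$ aggregations, in $K+T=O(K+\kappa)$ batches. Probing takes $(d+1)K$ further rounds. Lemma 7 and the inequalities $\tau,h\le n\le d$ give (7).

If each $f_i$ depends only on $x^i$, agent $i$ computes its block of $G_k$ alone, and the $dK$ gradient aggregations are omitted. ∎

*Proof of Theorem 2.* Agent $i$ computes the integers $b_{ij}=\lfloor nmM_{ij}^2/M_g^2\rfloor+1$ and replaces $M_{ij}$ by the larger bound $M_g\sqrt{b_{ij}/(nm)}$. Since $\sum_{i,j}b_{ij}\le2nm$, this increases $M_g$ and $\kappa$ by a factor of at most $\sqrt2$. With $n\le d$ aggregations the agents learn all the totals $\sum_jb_{ij}$, and hence the new $M_g$ and $\kappa$. We use the new constants from here on. Note that an announcement by one agent is an aggregation to which the others supply zero.

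Suppose first that $m\le\kappa^2$. Then $m\le\sqrt m\,\kappa$ aggregations reveal all the sums $\sum_ib_{ij}$, and hence the whole profile. Agent 1 draws and announces all sample indices, and Theorem 1 applies.

Suppose now that $m>\kappa^2$, and set every $r_j=1$. The proof of (6) uses no property of $r_j$ other than that it divides $N$, so it remains valid. No anchor is ever refreshed, $S=\kappa^2$, and $\pi_j$ is proportional to $\sum_ib_{ij}$.

To draw an index, agent 1 announces an agent $I$ chosen with probability proportional to $\sum_jb_{Ij}$. Agent $I$ then announces an index $J$ chosen with probability proportional to $b_{IJ}$, so that $J$ has law $\pi$. A third aggregation reveals $\sum_ib_{iJ}$. This determines $\pi_J$ and $\delta_J$, which is all that a lookup requires. All $O(\kappa^2+K)$ indices can be drawn independently in advance, in three batches. Lemma 7 completes the count. ∎

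### 7.6 Proofs of the Lower Bounds

*Proof of Theorem 3.* Fix a cut, and let $i'$ be an agent on the side that does not contain agent 1. Let $\theta$ be the first coordinate of $x^1$. Take $\mathcal X_1=[0,R]\times\{0\}^{d_1-1}$ and $\mathcal X_i=\{0\}$ for $i\ne1$. For $a,b\in\{0,1\}^m$ define
$$
f_1(x)=-\frac{12n\epsilon}R\,\theta,\qquad g_{1j}(x^1)=a_j\sigma_j\theta,\qquad g_{i'j}\equiv-\Big(1-\frac{b_j}2\Big)\sigma_jR ,
$$
and let all other functions vanish. Put $I=\{j:a_j=b_j=1\}$ and $\sigma_I=(\sum_{j\in I}\sigma_j^2)^{1/2}$. We use only pairs $(a,b)$ of the following two kinds.

- **$I$ is empty.** Then $\theta^*=R$ and $y^*=0$. An $\epsilon$-solution satisfies $\mathbb E[R-\hat\theta]\le R/12$.
- **$\sum_{j\in I}\kappa_j^2\ge576$.** Equivalently, $\sigma_I\ge24\epsilon/(CR)$. Then $\theta^*=R/2$, with multiplier $y_j^*=12\epsilon\sigma_j/(R\sigma_I^2)$ on $I$ and zero elsewhere, so $\|y^*\|\le C/2$. The violation at $\theta\in[0,R]$ is $\sigma_I[\theta-R/2]_+$. Hence an $\epsilon$-solution satisfies $\mathbb E[\hat\theta-R/2]_+\le R/12$.

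In both cases Assumptions 1–3 hold with the prescribed constants. By Markov's inequality, the test $\hat\theta>3R/4$ distinguishes the two kinds with error probability at most $1/3$. For a deterministic protocol it never errs.

Let Alice, who holds $a$, simulate the side containing agent 1. Let Bob, who holds $b$, simulate the other side. Each agent's feedback depends only on its own action, so the simulation needs only the bits that cross the cut. One more bit lets Alice announce the result of the test.

*Part 1.* Greedily form disjoint groups of constraints, closing a group as soon as its sum of $\min\{1,\kappa_j^2\}$ reaches 576. Each group has sum below 577, so there are $k\ge\Psi_0/577-1$ groups. Take $a$ and $b$ constant on each group and zero outside the groups. Every such pair is of one of the two kinds, and distinguishing them is the disjointness problem for two subsets of $\{1,\dots,k\}$. With shared coins and error at most $1/3$, that problem requires $\Omega(k)$ bits [25, 26].

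*Part 2.* For independent uniform $a,a'\in\{0,1\}^m$, Hoeffding's inequality gives
$$
\Pr\big(|\{j:a_j=1,\ a'_j=0\}|<m/8\big)\le e^{-m/32}.
$$
By a union bound, there is a set $\mathcal C$ of $\lfloor e^{m/64}\rfloor$ vectors in which this count is at least $m/8$ for every ordered pair of distinct elements.

Give Alice $a\in\mathcal C$ and Bob $a'\in\mathcal C$, and put $b=\mathbf 1-a'$. If $a=a'$, then $I$ is empty. Otherwise $\sum_{j\in I}\kappa_j^2\ge\kappa^2/8\ge576$. The protocol therefore decides whether $a=a'$.

Distinct inputs $(a,a)$ and $(a',a')$ must produce different transcripts, since otherwise $(a,a')$ would produce the same transcript and be accepted. Hence at least $\log_2|\mathcal C|-1=\Omega(m)$ bits cross the cut. ∎

*Proof of Corollary 1.* In case (a), $\Psi\le\kappa^2=H$ for every profile, and equal sensitivities with $m\ge\kappa^2$ give $\Psi_0=H$.

In case (b), $\kappa_j=(H/j)^a$. Thus $\Psi_0\ge\lfloor H\rfloor$, while
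$$
\Psi\le\sum_{j\le H}(H/j)^a+\sum_{j>H}(H/j)^{2a}=O_a(H).
$$

In both cases $dK=O(\epsilon^{-1/2})$ and $n\kappa=O(\epsilon^{-1})$, and both are $o(H/\lambda)$ as $\epsilon\to0$. Theorem 1 with $(\tau,h)=(\lambda,n)$ gives the upper bounds.

For small $\epsilon$ the hypotheses of Theorem 3(1) hold. A minimum cut has $\lambda$ links, so one of them carries $\Omega(H/\lambda)$ bits. At $O(B)$ bits per round, this takes $\Omega(H/(B\lambda))$ rounds. ∎
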